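# One Extra Column for Generalized Procrustes Alignment: A Sharp Threshold for Benign Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Procrustes alignment recovers a configuration of $m$ points in $\mathbb R^d$ from $n$ noisy copies, each subjected to an unknown orthogonal transformation. Its semidefinite relaxation is usually solved by local search over a Burer–Monteiro factor with $k$ columns. Existing guarantees for this search need a squared signal-to-noise ratio $s^2$ of order $\log n$, and they do not cover the smallest possible width $k=d+1$ when $d\ge4$. We determine when local search succeeds. For fixed $d$, a well-conditioned configuration and $m=o(n)$, there is a sharp threshold at $s^2=2\log(m+\log n)$. Above it, every second-order stationary point of every width $k>d$ is the maximum likelihood estimator. Below it, no such point has rank $d$. We also determine the width needed to solve the relaxation when $m=O(\log n)$: it jumps from exactly $d+1$ to exactly $m$ at the threshold. The proofs build on a rank argument that Dandapanthula et al. introduced for multimarginal transport between Gaussian measures.

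## 1 Introduction

Many learning problems require aligning datasets that agree only up to a change of coordinates. Examples include landmark shapes, word embeddings, and the representations of independently trained networks. The standard formulation is *generalized Procrustes alignment* [8], which seeks one orthogonal matrix per dataset so that the transformed datasets are as close as possible. In dimension one it is the problem of clustering a symmetric two-component mixture.

The problem is NP-hard in general, but its semidefinite programming (SDP) relaxation often returns the exact solution [2]. Because the SDP is large, practitioners optimize over a factor with a few columns instead [4]. This makes the problem nonconvex again, and leads to a question highlighted by Ling [12]: is the factorized landscape free of spurious local optima whenever the relaxation works? The known answers bound the condition number of a dual certificate. For Procrustes alignment, they apply when the noise is so weak that *every* dataset is individually informative.

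A result on optimal transport suggests that much more is true. Dandapanthula, Podkopaev, Kasiviswanathan, Ramdas and Goldfeld [6] showed that the factorized multimarginal transport problem between Gaussians on $\mathbb R^d$ has no spurious second-order stationary points at width $d+1$. Their problem is Procrustes alignment of square matrices, the case $m=d$, and their theorem needs no signal at all. The extra column forces the Lagrange multipliers to be positive definite, which confines the factor to the row space of one averaged matrix. When $m>d$, this row space can have dimension $m$ and the argument stops. We find the noise level up to which it collapses to dimension $d$.

### 1.1 Contributions

We first give a non-asymptotic condition under which every second-order stationary point, at all widths $k>d$ simultaneously, is the maximum likelihood estimator (Theorem 3.1). For fixed dimension and conditioning and $m=O(n)$, it requires only $s^2\ge(2+o(1))\log(m+\log n)$. With a fixed number of points, this replaces $\log n$ by $\log\log n$. It also covers $k=d+1$ in every dimension. In the new regime, the condition number of the certificate can grow polynomially in $n$ (Remark 3.2).

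Next, we show that the condition is sharp, including the constant $2$, for all $m=o(n)$ (Theorem 3.3). Thus local search with one extra column and the SDP recover the estimator at the same threshold. This answers Ling's question for the Gaussian Procrustes model at the level of thresholds.

Finally, we study how many columns are needed to solve the SDP beyond the threshold. For $s^2\le(2-\varepsilon)\log\log n$ and $m=n^{o(1)}$, with $s$ above a constant, the answer is exactly $m$ (Theorem 4.2).

### 1.2 Related Work

**Benign landscapes.** Boumal et al. [3] proved that rank-deficient second-order stationary points are globally optimal. For synchronization problems, low-width guarantees come from averaging the second-order condition over tangent directions [1, 11, 15]. The strongest guarantee for general $d$ that we know is due to Ling [12]. It bounds the condition number of the certificate, and applies for $k\ge d+2$, or for $k=d+1$ when $d\le3$. For $d=1$, Rakoto Endor and Waldspurger [17] found the optimal bound of this type. McRae [14] extended it to diagonally normalized certificates, which reduces the case $d=1$ to a spectral estimate at the optimum of the kind proved here. Wu [19] bounds the width through the rank-width of the cost matrix.

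**Tightness of the relaxation.** Bandeira, Khoo and Singer [2] conjectured that the Procrustes SDP has a rank-$d$ solution below some noise level. Ling [10] proved this for $s\gtrsim\kappa^4\sqrt d\,(\sqrt d+\sqrt{m/n}+\sqrt{\log n})$, where $\kappa$ is the condition number of the configuration. His proof uses the leave-one-out technique of Zhong and Boumal [21]. Zheng and Zhang [20] recently found a $\log\log n$ tightness boundary for a different SDP, for cyclic multireference alignment of a fixed signal. Our main concern is the stronger statement that *all* stationary points of the factorization are optimal. Our leave-out argument therefore removes sets that depend on the stationary point.

**Gaussian mixtures.** For $d=1$ and $m=o(n)$, exact recovery of the labels has threshold $s^2=2\log n$ [5, 16]. Our threshold is strictly smaller when $m\le n^{1-\Omega(1)}$.

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in nonincreasing order. For blocks $X_1,\dots,X_n$ with $d$ rows each, $X$ is their vertical stack and $X_I$ is the stack over $I\subseteq[n]$. The standard normal density is $\phi$, and *whp* means with probability tending to one. The letters $c,C$ denote positive constants that may change between lines.

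## 2 Background

**The model.** We observe
$$X_j=O_jA+W_j\in\mathbb R^{d\times m},\qquad j\in[n],$$
where $n\ge2$, $m>d$, the $O_j$ are unknown orthogonal matrices, and the $W_j$ have independent $\mathcal N(0,1)$ entries. The noise level is absorbed into $A$. Thus $s=\sigma_d(A)>0$ is the signal-to-noise ratio, and we set $\kappa=\|A\|/s$. Almost surely every $X_j$ has rank $d$, which we assume throughout.

**Relaxation and factorization.** For $k\ge d$, consider
$$\max\ \Big\|\frac1n\sum_jU_j^\top X_j\Big\|_F^2\quad\text{over }U_j\in\mathbb R^{d\times k}\text{ with }U_jU_j^\top=I_d.\tag{$P_k$}$$
The solutions of $(P_d)$ are the maximum likelihood estimators (MLE) of the $O_j$. In terms of $G=UU^\top$, the problems $(P_k)$ with $k\ge nd$ are equivalent to
$$\max\ n^{-2}\langle XX^\top,G\rangle\quad\text{over }G\succeq0\text{ with }G_{jj}=I_d.\tag{SDP}$$
A matrix $U$ of rank $d$ is a feasible point of $(P_d)$ multiplied on the right by a matrix with orthonormal rows. If $UU^\top$ also solves (SDP), we identify $U$ with the MLE.

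**Stationary points.** Write $S=U^\top X/n\in\mathbb R^{k\times m}$ for the aligned average. A feasible $U$ is a *second-order stationary point* (SOSP) if there are symmetric matrices $\Lambda_j$ with
$$X_jS^\top=\Lambda_jU_j,\qquad \frac1n\sum_j\operatorname{tr}(\dot U_j^\top\Lambda_j\dot U_j)\ge\Big\|\frac1n\dot U^\top X\Big\|_F^2\tag{1}$$
for all $\dot U$ satisfying $\dot U_jU_j^\top+U_j\dot U_j^\top=0$. Every local maximizer is an SOSP.

**Definition 2.1 (Critical width).** Width $k$ is *benign* if $UU^\top$ solves (SDP) for every SOSP $U$ of $(P_k)$. The *critical width* $k_\star$ is the least $k\ge d$ such that all widths at least $k$ are benign.

If (SDP) has a unique solution, then $k_\star\ge d+1$. Indeed, the feasible set of $(P_d)$ has $2^n$ components, each containing a local maximizer, and factors of that solution lie in at most two of them.

**The rank argument.** The next proposition is the argument of [6, Section 4.3], written for rectangular data. Part (iii) is the criterion of [3]. Define
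$$\Phi(U,S)=\frac2n\sum_j\langle U_j,X_jS^\top\rangle-\|S\|_F^2,\qquad F(S)=\max_U\Phi(U,S)=\frac2n\sum_j\|X_jS^\top\|_*-\|S\|_F^2 .$$
The objective of $(P_k)$ is $\max_S\Phi(U,S)$, and $F(S)$ depends only on $S^\top S$.

**Proposition 2.2 (Rank argument).** *Let $U$ be an SOSP of $(P_k)$ with $k>d$.*

*(i) We have $\Lambda_j\succeq X_jX_j^\top/n\succ0$, $\operatorname{rank}U=\operatorname{rank}S$ and $F(S)=\|S\|_F^2$. Moreover $TS^\top=S^\top$, where*
$$T=\frac1n\sum_jX_j^\top\Lambda_j^{-1}X_j\in\mathbb R^{m\times m}.$$

*(ii) For every feasible $U'$ and every $S'$ of any common width,*
$$F(S)-\Phi(U',S')=\frac1n\sum_j\big\|\Lambda_j^{-1/2}(\Lambda_jU'_j-X_jS'^\top)\big\|_F^2+\operatorname{tr}\big(S'(I-T)S'^\top\big).\tag{2}$$
*In particular, $UU^\top$ solves (SDP) if $T\preceq I$.*

*(iii) If $\operatorname{rank}S<k$, then $T\preceq I$.*

*(iv) If $\lambda_{d+1}(T)<1$, then $\operatorname{rank}U=d$ and $UU^\top$ is the unique solution of (SDP).*

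When $m=d$, the hypothesis of (iii) is automatic, which gives the theorem of [6]. When $m>d$, the landscape is governed by $T$, and hence by the blocks whose multipliers are nearly singular.

## 3 Benign Landscapes with One Extra Column

This section gives a sufficient condition for a benign landscape and shows that it is sharp. All proofs are in Appendix A.

### 3.1 A Non-Asymptotic Guarantee

**Theorem 3.1 (One extra column).** *There is a universal constant $C_0$ with the following property. Let $\varepsilon\in(0,1/20]$ and $\delta\in(0,1)$, and put $\omega=\sqrt d+\sqrt{m/n}+\sqrt{2\log(2/\delta)/n}$. Suppose that*
$$s\ge C_0\,\varepsilon^{-1}\kappa^3d^{3/2}\,\omega\qquad\text{and}\qquad(1-10\varepsilon)\,s^2\ge2\log\frac{m+\log n}{\delta}.$$
*Then, with probability at least $1-\delta$, (SDP) has a unique solution, and for every $k>d$ every SOSP of $(P_k)$ has rank $d$ and is the MLE. In particular, $k_\star=d+1$.*

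The proof first uses the extra column to show that every SOSP is close to the truth on average. It then verifies condition (iv) of Proposition 2.2 at every such point. A uniform lower bound on the multipliers is false in this regime, so we control how quickly their small eigenvalues accumulate. If too many were small, the stationary point would be very close to the optimum computed without the offending blocks. Those blocks would then be nearly singular relative to a matrix independent of them, which is unlikely enough for a union bound over all sets of blocks.

**Remark 3.2 (Condition numbers).** The certificate used in [11, 12, 17] is $D=\operatorname{diag}(\Lambda_j)-XX^\top/n$. Fix $d$, $m$ and $\kappa$, and let $3\log\log n\le s^2=o(\log n)$. For $t\le1$ we have $\mathbb P(\|X_j\|_F\le t)\ge n^{-o(1)}t^{dm}$, so whp two blocks have norm at most $t=n^{-1/(2dm)}$. On these $2d$ coordinates $D\preceq Cst\,I$, whereas the average eigenvalue of $D$ is of order $s^2$. Since $\ker D$ has dimension $d$, the condition number of $D$ on its range is at least $cn^{1/(2dm)}$. No criterion based on this number alone can go beyond $2k/(d+1)$ [12, Theorem 2.9].

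### 3.2 The Threshold

**Theorem 3.3 (Sharp threshold).** *Fix $d$, an upper bound on $\kappa$, and $\varepsilon>0$. Let $n\to\infty$ with $d<m=o(n)$ and $s\to\infty$.*

*(i) If $s^2\ge(2+\varepsilon)\log(m+\log n)$, then whp every SOSP of every width $k>d$ has rank $d$ and is the MLE.*

*(ii) If $s^2\le(2-\varepsilon)\log(m+\log n)$, then whp (SDP) has no solution of rank $d$, and no SOSP of any width $k>d$ has rank $d$.*

The two terms in the threshold reflect different obstructions. The term $\log n$ comes from a logarithmically divergent contribution to $T$ from many nearly singular blocks, and is treated in Section 4. The term $m$ comes from single blocks whose orientation is ambiguous. For these we use a volume argument. Datasets that have rank-$d$ solutions with different orientations must be separated by a gap. Closing the gaps gives an injective map that expands volume, so such datasets are rare.

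**Example 3.4 (Clustering).** For $d=1$, the data follow a mixture of $\mathcal N(a,I_m)$ and $\mathcal N(-a,I_m)$, and $s=\|a\|$. Let $m=n^\gamma$ with $0<\gamma<1$, and let $s^2=b\log n$ with $2\gamma<b<2$. The true labels cannot be recovered exactly. Nevertheless, whp every SOSP with two columns gives the exact maximum likelihood labeling. For $b<2\gamma$, none has rank one.

## 4 The Critical Width

Beyond the threshold, local search can still solve the SDP if the factor is wide enough. Proposition 2.2 gives an upper bound that needs no signal.

**Proposition 4.1 (Width $m$ suffices).** *We always have $k_\star\le m$.*

Indeed, if $k\ge m$, then either $\operatorname{rank}S<k$, or $\operatorname{rank}S=m$ and $T=I$. In both cases $T\preceq I$. The next theorem shows that this bound is attained at arbitrarily low constant noise.

**Theorem 4.2 (Width $m$ is necessary).** *Fix $d$, an upper bound on $\kappa$, and $\varepsilon>0$. There is a constant $s_0$, depending only on $d$ and this bound, such that the following holds. If $n\to\infty$ with $d<m=n^{o(1)}$ and $s_0^2\le s^2\le(2-\varepsilon)\log\log n$, then whp every solution of (SDP) has rank at least $m$. Consequently $k_\star=m$ whp.*

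The proof compares the solution with its population counterpart. By symmetry, the latter gives equal weight to all $m-d$ noise directions, and the logarithmic divergence keeps this weight above the sampling error. Together with Theorem 3.3, this yields an all-or-nothing law.

**Corollary 4.3 (Jump of the critical width).** *Fix $d$, an upper bound on $\kappa$, and $\varepsilon>0$. Let $d<m=O(\log n)$ and $s\ge s_0$. Then whp*
$$k_\star=\begin{cases}d+1&\text{if }s^2\ge(2+\varepsilon)\log\log n,\\ m&\text{if }s^2\le(2-\varepsilon)\log\log n.\end{cases}$$

**Example 4.4 (Random landmarks).** In the model of [2], $d\ge2$, the landmarks are uniform on $[0,1]^d$, and the noise has standard deviation $\sigma$. As $m\to\infty$, we have $s^2\sim m/(12\sigma^2)$ and $\kappa^2\to1+3d$. At fixed $\sigma$, one extra column therefore starts to succeed at $m\sim24\sigma^2\log\log n$ landmarks. For fixed $m$, Theorem 4.2 also shows that the noise level in the conjecture of [2] cannot be chosen independently of $n$.

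## 5 Conclusion

In the Gaussian Procrustes model with $m=o(n)$, local search with one extra column recovers the MLE down to the same threshold as the semidefinite relaxation. For $m=O(\log n)$, the width needed to solve the relaxation jumps from $d+1$ to $m$ there. Several questions remain. We do not determine the threshold for $m\gtrsim n$, or the critical width when $2\log\log n<s^2<2\log m$. The powers of $d$ and $\kappa$ in Theorem 3.1 are probably not optimal. Our results also concern exact stationary points and give no iteration bounds.

## A Proofs of Main Results

By orthogonal invariance, we assume that $O_j=I$ and $A=[\operatorname{diag}(s_1,\dots,s_d),\,0]$ with $s_d=s$. Whenever we select an optimizer as a function of data, we use a semialgebraic, hence measurable, selection. We use the following standard facts.

* **(F1)** An $N\times m$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt m+t$ with probability at least $1-e^{-t^2/2}$ [18].
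* **(F2)** A polynomial $Y$ of degree $r$ in Gaussian variables satisfies $\|Y\|_{L^4}\le3^{r/2}\|Y\|_{L^2}$ (hypercontractivity).
* **(F3)** A family of sets defined by one polynomial inequality of bounded degree in $p$ real parameters has VC dimension $O(p)$ [7]. The expected uniform deviation of its empirical frequencies is therefore $O(\sqrt{p/n})$ [18].
* **(F4)** If each $h_j$ is $L$-Lipschitz for the Euclidean norm, then $\mathbb E\sup_\theta\sum_j\epsilon_jh_j(g_j(\theta))\le\sqrt2L\,\mathbb E\sup_\theta\sum_j\langle E_j,g_j(\theta)\rangle$. Here the $\epsilon_j$ and the entries of the $E_j$ are independent signs [13].
* **(F5)** For a matrix $B$ with $d$ rows, let $D_{\min}$ be the least distance from a row to the span of the others. Then $D_{\min}/\sqrt d\le\sigma_d(B)\le D_{\min}$.

If $P$ is symmetric and $Q,U_0$ have orthonormal rows, then
$$\langle Q-U_0,PU_0\rangle=-\tfrac12\operatorname{tr}\big[(Q-U_0)^\top P(Q-U_0)\big].\tag{3}$$
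We say that $S'$ is *aligned* with $S$ if the identity minimizes $\|QS'-S\|_F$ over orthogonal $Q$. In that case $S(S'-S)^\top$ is symmetric.

For $I\subseteq[n]$, let $X^I$ be the data with $X_j$ replaced by $A$ for all $j\in I$, and let $F^I$ be the corresponding objective. The noise in $X^I$ has norm at most $\|W\|$. Put $M(I)=\|X_I\|^2+|I|\,\|A\|^2$. If $F^I(S')\ge F^I(S)$ and $\Delta=S'-S$, then
$$F(S)-F(S')\le\frac2n\sum_{j\in I}\big(\|X_j\Delta^\top\|_*+\|A\Delta^\top\|_*\big)\le\frac4n\sqrt{d\,|I|\,M(I)}\;\|\Delta\|_F.\tag{4}$$

### A.1 Proof of Proposition 2.2

(i) Since $k>d$, there is a unit vector $z$ with $U_jz=0$. In (1), take $\dot U_j=az^\top$ and let the other blocks vanish. This gives $\Lambda_j\succeq X_jX_j^\top/n$. Hence $U_j=\Lambda_j^{-1}X_jS^\top$, which yields $\operatorname{rank}U=\operatorname{rank}S$ and $TS^\top=X^\top U/n=S^\top$. Finally, $\|X_jS^\top\|_*=\operatorname{tr}\Lambda_j=\langle U_j,X_jS^\top\rangle$, and the average of these numbers is $\|S\|_F^2$.

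(ii) Expand the squares and use $U'_jU_j'^\top=I$ and $\frac1n\sum_j\operatorname{tr}\Lambda_j=F(S)$.

(iii) Choose a unit vector $z$ with $S^\top z=0$. Then $U_jz=0$ for all $j$. The direction $\dot U_j=\Lambda_j^{-1}X_jvz^\top$ in (1) gives $v^\top Tv\ge\|Tv\|^2$ for every $v$. Thus $T\preceq I$.

(iv) The rows of $S$ lie in the eigenspace of $T$ for the eigenvalue $1$, and $\operatorname{rank}S=\operatorname{rank}U\ge d$. Since at most $d$ eigenvalues are at least $1$, this eigenspace is the row space of $S$ and has dimension $d$, and $T\preceq I$. By (2), any optimal pair $(U',S')$ satisfies $S'=BS$ for some $B$, and $U'_j=\Lambda_j^{-1}X_jS'^\top=U_jB^\top$. Write $U=\tilde UQ$, where $\tilde U$ has orthogonal $d\times d$ blocks and $QQ^\top=I_d$. Then $U'U'^\top=\tilde U(QB^\top BQ^\top)\tilde U^\top$, and the diagonal constraints force the middle factor to be $I_d$. ∎

### A.2 Proof of Theorem 3.1

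Constants in this subsection are universal. Put $\rho=17d^{3/2}\kappa^2\omega$. We begin with two lemmas.

**Lemma A.1 (Localization).** *Suppose that $\|W\|\le\omega\sqrt n$ and $s\ge\rho$. Let $U$ be an SOSP of width $k>d$, and put $e_j=\|S-U_j^\top A\|_F$. Then*
$$\frac1n\sum_je_j^2\le\rho^2,\qquad\|S\|\le2\kappa s,\qquad\|S\|_F\le2\sqrt d\,\kappa s .$$
*Consequently, if $V\in\mathbb R^{m\times d}$ consists of the top $d$ right singular vectors of $S$, then $\sigma_d(AV)\ge s-2\rho$, and $\sigma_d(BS^\top)\ge(s-\rho)\,\sigma_d(BV)$ for all $B\in\mathbb R^{d\times m}$.*

*Proof.* The norm bounds follow from $\|U\|\le\sqrt n$, $\|U\|_F=\sqrt{nd}$ and $\|X\|\le2\kappa s\sqrt n$.

Let $\Pi_j=I_k-U_j^\top U_j$, a projection of rank $k-d$. Fix a unit vector $a\in\mathbb R^d$ and put $x_j=X_j^\top a$. Apply (1) with $\dot U_j=az^\top\Pi_j$, and sum over $z$ in an orthonormal basis of $\mathbb R^k$. By Cauchy–Schwarz,
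$$\frac{k-d}n\sum_ja^\top\Lambda_ja\ \ge\ \sum_z\Big\|\frac1n\sum_j(z^\top\Pi_jz)\,x_j\Big\|^2\ \ge\ \frac{(k-d)^2}k\Big\|\frac1n\sum_jx_j\Big\|^2 .$$
Since $(k-d)/k\ge1/(2d)$, the average of $a^\top\Lambda_ja$ is at least $(s-\omega)^2/(2d)$. On the other hand,
$$a^\top\Lambda_ja\le\|a^\top X_jS^\top\|\le\|a^\top AS^\top\|+\|W_jS^\top\|_F,\qquad\frac1n\sum_j\|W_jS^\top\|_F^2\le4d\kappa^2s^2\omega^2 .$$
Therefore $\sigma_d(AS^\top)\ge(s-\omega)^2/(2d)-2\sqrt d\kappa s\omega\ge s^2/(4d)$.

Write $AS^\top=P_0U_0$ in polar form. Since $\Lambda_j\succeq0$, identity (3) gives $\langle U_j-U_0,X_jS^\top\rangle\ge0$. Applying (3) with $P_0$,
$$\frac{s^2}{8d}\|U_j-U_0\|_F^2\le\langle U_j-U_0,W_jS^\top\rangle .$$
So the average of $\|U_j-U_0\|_F^2$ is at most $256d^3\kappa^2\omega^2/s^2$. The same bound holds with $U_0$ replaced by the mean $\bar U$. Now $S-U_j^\top A=(\bar U-U_j)^\top A+U^\top W/n$ and $\|U^\top W/n\|_F\le\sqrt d\,\omega$, which proves the bound on the $e_j$.

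Some $e_j$ is at most $\rho$, so $\sigma_d(S)\ge s-\rho$ and $\sigma_{d+1}(S)\le\rho$. Also $\|A-U_jS\|\le\rho$, whence $\|A(I-VV^\top)\|\le2\rho$. These bounds, with $S^\top S\succeq\sigma_d(S)^2VV^\top$, give the last two claims. ∎

**Lemma A.2 (Small singular values).** *Under the hypotheses of Theorem 3.1, fix $I$ with $|I|=\ell\ge1$. Fix $V\in\mathbb R^{m\times d}$ with orthonormal columns and $\sigma_d(AV)\ge(1-\varepsilon)s$. Put $\tau=\frac1\ell\sum_{j\in I}\sigma_d(X_jV)$ and $\alpha=(1-9\varepsilon)s^2/2$. For every $b>0$,*
$$\mathbb P\big(\tau\le3\varepsilon s,\ \tau\le bM(I)\big)\le\big(Cd^{3/2}\varepsilon^{-d^2/2}e^{-\alpha}\,b\,\kappa^2s^2(\ell+m)\big)^\ell .$$

*Proof.* The matrices $W_jV$, $j\in I$, are standard Gaussian and independent of $Z=W_I(I-VV^\top)$. Put
$$\Gamma=\sum_{j\in I}\|W_jV\|_F^2,\qquad Y=\ell\kappa^2s^2+\|Z\|^2 .$$
If $\tau\le3\varepsilon s$, then $\Gamma\ge\Gamma_0:=\ell(1-4\varepsilon)^2s^2$. For $i\ge0$, consider the slice $2^i\Gamma_0\le\Gamma<2^{i+1}\Gamma_0$. On it, $M(I)\le4(Y+\Gamma)\le12\cdot2^iY$.

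Let $\mathbb P'$ be the law under which the entries of the $W_jV$ have variance $1/\varepsilon$. On the $i$th slice,
$$\frac{d\mathbb P}{d\mathbb P'}=\varepsilon^{-\ell d^2/2}e^{-(1-\varepsilon)\Gamma/2}\le\varepsilon^{-\ell d^2/2}e^{-2^i\ell\alpha}.$$
By (F5), $\mathbb P'(\sigma_d(X_jV)\le t)\le d^{3/2}t$. Hence $\mathbb E'e^{-\sigma_d(X_jV)/y}\le d^{3/2}y$, and Chernoff's bound gives $\mathbb P'(\tau\le y)\le(ed^{3/2}y)^\ell$.

Apply this given $Z$, with $y=12\cdot2^ibY$, and sum over $i$ using $\sum_i(2^ie^{-2^i\alpha})^\ell\le2e^{-\ell\alpha}$. Finally, (F1) and $d\le s^2$ give $(\mathbb EY^\ell)^{1/\ell}\le C(\ell\kappa^2s^2+m)$. ∎

*Proof of Theorem 3.1.* By (F1), $\|W\|\le\omega\sqrt n$ with probability at least $1-\delta/2$. Steps 1–3 are deterministic on this event. We take $C_0$ large enough that $\kappa\rho\le\varepsilon s/100$.

For each $I\subseteq[n]$, let $\Sigma^I\succeq0$ be a maximizer of $F^I$, viewed as a function of $S^\top S$. Let $V_I$ consist of its top $d$ eigenvectors. Both depend only on the blocks outside $I$. Every factor $S'$ of $\Sigma^I$ with at least $m$ rows comes from a global maximizer for the data $X^I$, so Lemma A.1 applies to it.

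Let $U$ be any SOSP of any width $k>d$, and put $t_j=\lambda_{\min}(\Lambda_j)=\sigma_d(X_jS^\top)>0$. Call block $j$ *near* if $t_j<\varepsilon s^2$, and *far* otherwise. By Lemma A.1, a near block has $\|W_jV\|\ge s/2$. So the number $r$ of near blocks is at most $4dn\omega^2/s^2$, and every set $I$ of near blocks satisfies
$$M(I)\le2\|W\|^2+3r\kappa^2s^2\le n\rho^2.\tag{5}$$
Relabel the blocks so that the near ones have $t_1\le\dots\le t_r$. Define
$$\beta^{-1}=4(2+2\log n+m+m\log m),\qquad\beta_i=\beta(1+m/i)\le1 .$$
Call $i\le r$ *crowded* if $t_i\le M([i])/(n\beta_i)$. Let $\ell$ be the largest crowded index, with $\ell=0$ if there is none.

**Step 1: the uncrowded blocks contribute little.** We claim that
$$\Big\|\frac1n\sum_{\ell<j\le r}\frac{X_j^\top X_j}{t_j}\Big\|\le\frac14.\tag{6}$$
Assume $\ell<r$. Put $a_i=1-t_i/t_{i+1}\in[0,1]$ for $i<r$, and $a_r=1$. Summation by parts bounds the left side by
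$$\sum_{\ell<i\le r}\frac{a_i\|X_{[i]}\|^2}{nt_i}\le\sum_{\ell<i\le r}a_i\beta_i .$$
Since $t_{\ell+1}\ge s^2/n$ and $t_r\le s^2$, we have $\sum_{i>\ell} a_i\le1+\log(t_r/t_{\ell+1})\le1+\log n$. Splitting at $i=m$ gives $\sum_{i>\ell} a_i(1+m/i)\le2(1+\log n)+m(1+\log m)$, which proves (6).

**Step 2: stability.** Suppose that $\ell\ge1$, and put $I=[\ell]$. Pad $U$ and $S$ with zeros so that the width is at least $m$. Let $S'$ be a factor of $\Sigma^I$ aligned with $S$, and put $\Delta=S'-S$. Lemma A.1 gives $\|\Delta\|_F\le2\rho$. We have
$$F(S)-F(S')=\|\Delta\|_F^2-\frac2n\sum_jb_j,\qquad b_j=\max_{QQ^\top=I}\langle Q-U_j,X_jS'^\top\rangle .$$
By (3), if $X_jS'^\top=PU_j+E$ with $P\succeq tI\succ0$, then $2b_j\le\|E\|_F^2/t$. We distinguish three kinds of blocks.

*Near blocks outside $I$.* Take $P=\Lambda_j$ and $E=X_j\Delta^\top$. By (6), these blocks contribute at most $\|\Delta\|_F^2/4$ to $\frac2n\sum_jb_j$.

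*Far blocks.* Let $B=S\Delta^\top$, which is symmetric and has $\|B\|\le4\kappa s\rho\le\varepsilon s^2/2$. Take
$$P=\Lambda_j+U_jBU_j^\top\succeq\tfrac12\varepsilon s^2I,\qquad E=W_j\Delta^\top+(A-U_jS)\Delta^\top+U_jB\Pi_j .$$
Here $\|A-U_jS\|\le e_j$. By symmetry of $B$,
$$\|B\Pi_j\|_F=\|\Pi_j(S-U_j^\top A)\Delta^\top\|_F\le e_j\|\Delta\|_F .$$
The far blocks therefore contribute at most $2(\omega+2\rho)^2\|\Delta\|_F^2/(\varepsilon s^2)\le\|\Delta\|_F^2/4$.

*Blocks in $I$.* Here $b_j\le2\|X_j\Delta^\top\|_*$, so they contribute at most $\frac4n\sqrt{d\ell M(I)}\,\|\Delta\|_F$.

Comparing these three bounds with (4) gives
$$\|\Delta\|_F\le\frac{16}n\sqrt{d\ell M(I)}.\tag{7}$$

**Step 3: transfer to the independent matrix $V_I$.** Let $t'$ be the average of $\sigma_d(X_jS'^\top)$ over $j\in I$. Then $t'\le t_\ell+\ell^{-1/2}\|X_I\Delta^\top\|_F$. Since $\ell$ is crowded, (7) gives
$$t'\le\frac{17\sqrt d\,M(I)}{n\beta_\ell}.$$
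By (5) and (7), we also have
$$t'\le\varepsilon s^2+\kappa s\|\Delta\|_F+\omega\sqrt{n/\ell}\,\|\Delta\|_F\le\varepsilon s^2+2\kappa s\rho+\rho^2\le2\varepsilon s^2 .$$
Applying Lemma A.1 to $S'$, we conclude that the following event occurs:
$$\mathcal B_I=\Big\{\sigma_d(AV_I)\ge(1-\varepsilon)s,\quad\frac1\ell\sum_{j\in I}\sigma_d(X_jV_I)\le\min\Big(3\varepsilon s,\ \frac{\sqrt d\,M(I)}{n\beta_\ell}\Big)\Big\}.$$
This event depends only on the set $I$ and the data. It does not involve $U$ or $k$.

**Step 4: union bound.** Condition on the blocks outside $I$ and apply Lemma A.2. Since $(\ell+m)/\beta_\ell=\ell/\beta$ and $\binom n\ell\le(en/\ell)^\ell$,
$$\sum_{|I|=\ell}\mathbb P(\mathcal B_I)\le\xi^\ell,\qquad\xi=Cd^2\kappa^2s^2\varepsilon^{-d^2/2}e^{-\alpha}/\beta .$$
The hypotheses give $\beta^{-1}\le C(m+\log n)s^2$. They also give $d,\kappa,\varepsilon^{-1}\le s$ and $\varepsilon s\ge C_0d^2$. For large $C_0$, it follows that
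$$\xi\le\tfrac14(m+\log n)\,e^{-(1-10\varepsilon)s^2/2}\le\delta/4 .$$
So, with probability at least $1-\delta$, the norm bound holds and no $\mathcal B_I$ occurs. Then every SOSP has $\ell=0$.

Let $v$ be a unit vector in $\ker A$, so that $X_jv=W_jv$. By (6) for the near blocks and the norm bound for the far ones,
$$v^\top Tv\le\frac14+\frac{\omega^2}{\varepsilon s^2}<1 .$$
Since $\ker A$ has codimension $d$, we get $\lambda_{d+1}(T)<1$. Proposition 2.2(iv) completes the proof. ∎

### A.3 Proof of Theorem 4.2

From here on, constants may depend on $d$, $\varepsilon$ and the bound on $\kappa$. We now take $\omega=\sqrt d+1$, so that $\|W\|\le\omega\sqrt n$ whp. Define $\rho$ accordingly and set $s_0=2\rho$. For $\Sigma\succeq0$, let
$$f_n(\Sigma)=\frac2n\sum_j\operatorname{tr}(X_j\Sigma X_j^\top)^{1/2}-\operatorname{tr}\Sigma,\qquad f=\mathbb Ef_n .$$
If $G$ solves (SDP), then $\hat\Sigma=X^\top GX/n^2$ maximizes $f_n$. It suffices to show that every such $\hat\Sigma$ is positive definite. By Lemma A.1, whp $\operatorname{tr}\hat\Sigma\le Cs^2$ and the leading $d\times d$ block of $\hat\Sigma$ is at least $(s^2/4)I$.

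The function $f$ is concave and invariant under orthogonal transformations of the last $m-d$ coordinates. Hence it has a maximizer of the form
$$\Sigma_\star=\Sigma_0\oplus y^2I_{m-d},\qquad y\ge0 .$$
Jensen's inequality gives $f(\Sigma)\le Cs(\operatorname{tr}\Sigma)^{1/2}-\operatorname{tr}\Sigma$, so $\operatorname{tr}\Sigma_\star\le Cs^2$.

**Step 1: $\hat\Sigma$ is close to $\Sigma_\star$.** The function $t\mapsto\sqrt t+t^2/(8b^{3/2})$ is concave on $[0,b]$, and therefore so is its trace function. Thus, for $0\preceq P,Q\preceq bI$,
$$\operatorname{tr}\Big(\frac{P+Q}2\Big)^{1/2}-\frac{\operatorname{tr}P^{1/2}+\operatorname{tr}Q^{1/2}}2\ge\frac{\|P-Q\|_F^2}{32b^{3/2}} .$$
Let $\operatorname{tr}\Sigma\le Cs^2$, and put $H=\Sigma-\Sigma_\star$ and $b=\operatorname{tr}X_1(\Sigma+\Sigma_\star)X_1^\top$. Use $f(\Sigma_\star)\ge f((\Sigma+\Sigma_\star)/2)$, the last display, and Cauchy–Schwarz to obtain
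$$f(\Sigma_\star)-f(\Sigma)\ge c\,\frac{(\mathbb E\|X_1HX_1^\top\|_F)^2}{\mathbb Eb^{3/2}}\ge\frac{c\|H\|_F^2}{s^6}.$$
The last step uses (F2), both for $b$ and for a diagonal entry of $X_1HX_1^\top$, whose variance is at least $2\|H\|_F^2$.

Write $\Sigma=S^\top S$ with $S\in\mathbb R^{m\times m}$. The nuclear norm on $d\times m$ matrices is $\sqrt d$-Lipschitz, so symmetrization and (F4) give
$$\mathbb E\sup_{\operatorname{tr}\Sigma\le Cs^2}|f_n(\Sigma)-f(\Sigma)|\le\frac{Cs}n\,\mathbb E\Big\|\sum_jE_j^\top X_j\Big\|_F\le\frac{Cs^2m}{\sqrt n}.$$
Hence whp $\|\hat\Sigma-\Sigma_\star\|_F\le n^{-1/5}$ for every $\hat\Sigma$. In particular, $\Sigma_0\succeq(s^2/8)I$ for large $n$.

**Step 2: $y$ is not small.** Write $X_1=[B,Z]$ with $B\in\mathbb R^{d\times d}$, and let $g$ be the first column of $Z$. The matrix $\Lambda=(X_1\Sigma_\star X_1^\top)^{1/2}$ is almost surely invertible. Take the right derivative of $f$ at $\Sigma_\star$ as its $(d+1)$st diagonal entry increases. By optimality and monotone convergence,
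$$\mathbb E\,g^\top\Lambda^{-1}g\le1 .$$
Let $u$ be a left singular vector of $B$ for $\sigma_d(B)$. Then
$$g^\top\Lambda^{-1}g\ge\frac{(u^\top g)^2}{u^\top\Lambda u}\ge\frac{(u^\top g)^2}{Cs\,\sigma_d(B)+y\|Z^\top u\|}.$$
Given $B$, the vector $Z^\top u$ is standard Gaussian. So with probability at least $1/5$, both $|u^\top g|\ge1$ and $\|Z^\top u\|^2\le10m$ hold.

By (F5), $\sigma_d(B)$ is at most the distance from the last row of $B$ to the span of the others. Given the other rows, this distance is distributed as $|\mathcal N(\mu,1)|$ with $|\mu|\le s$. Its density on $[0,1]$ is therefore at least $\phi(s+1)$. It follows that
$$1\ge\frac{c\,\phi(s+1)}s\int_0^1\frac{dt}{t+y\sqrt m}.$$
Thus $y>0$ and $\log(1/(y\sqrt m))\le Cs/\phi(s+1)=o(\log n)$. Since $m=n^{o(1)}$, we get $\lambda_{\min}(\Sigma_\star)\ge n^{-o(1)}$, and Step 1 gives $\hat\Sigma\succ0$ whp.

For $k<m$, a global maximizer of $(P_k)$ is then an SOSP that does not solve (SDP). Together with Proposition 4.1, this gives $k_\star=m$. ∎

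### A.4 Proof of Theorem 3.3

Part (i) follows from Theorem 3.1, applied with a sufficiently small fixed $\varepsilon'$ in place of $\varepsilon$ and with $\delta=(m+\log n)^{-\varepsilon'}$.

For part (ii), call the data *tight* if (SDP) has a solution of rank $d$. By Proposition 2.2(iii), an SOSP of rank $d$ and width $k>d$ implies tightness. So it suffices to show that tightness has vanishing probability. Along subsequences with $m<\log n$, this follows from Theorem 4.2. After reducing $\varepsilon$, we may therefore assume that
$$m\ge\log n,\qquad s^2\le(2-\varepsilon)\log m .$$

Call the data *regular* if the following three conditions hold.

* **(R1)** $\|W\|\le\omega\sqrt n$.
* **(R2)** $X_jX_j^\top\succeq c_0mI$ for all $j$, where $c_0>0$ is a small constant.
* **(R3)** For every symmetric $H$ of rank at most $2d$, at least $n/200$ blocks satisfy $\|X_jHX_j^\top\|_F\ge\|AH\|_F$.

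The data are regular whp. Condition (R1) follows from (F1). By (F5) and the lower tail of $\chi^2_{m-d+1}$, each block violates (R2) with probability at most $e^{-2m}\le n^{-2}$. For (R3) we use the small-ball method [9]. The variable $Y=\|X_jHX_j^\top\|_F^2$ satisfies $\mathbb EY\ge4\|AH\|_F^2$, by summing the variances of the diagonal entries. By (F2), $\mathbb EY^2\le81(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\|AH\|_F^2)\ge1/144$. Since $H$ has $O(m)=o(n)$ parameters, (F3) yields (R3).

At width $d$, a maximizer $(U,S)$ of $\Phi$ minimizes $\|X-US\|_F$. Let $R$ have blocks $U_jS-A$. Comparison with the truth gives
$$\|R\|_F^2\le2\langle W,R\rangle\le2\sqrt{2d}\,\|W\|\,\|R\|_F ,$$
because $\operatorname{rank}R\le2d$. Under (R1), we may therefore rotate the maximizer so that
$$\|S-A\|_F\le\rho_0:=\sqrt{8d}\,\omega .$$
We always use this normalization, and define the *orientations* $z_j(X)=\det U_j$. For tight data, $U$ padded with a zero column is an SOSP. Proposition 2.2 then gives $\Lambda_j\succeq X_jX_j^\top/n$, $T\preceq I$, and $z_j=\operatorname{sign}\det(X_jS^\top)$.

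**Lemma A.3 (Growth).** *Let $X$ be regular and tight, with maximizer $(U,S)$. Let $U'$ be feasible for $(P_d)$. Let $S'\in\mathbb R^{d\times m}$ be aligned with $S$, and suppose that $\Delta=S'-S$ has $\|\Delta\|_F\le2\rho_0$. For large $s$, the gap $\gamma=F(S)-\Phi(U',S')$ satisfies*
$$\gamma\ge\frac c{s^2}\|\Delta\|_F^2\qquad\text{and}\qquad\gamma\ge\frac{cm}{n^2s^2}\sum_j\|U'_j-U_j\|_F^2 .$$

*Proof.* Put $N_j=\Lambda_jU'_j$, $N'_j=X_jS'^\top$ and $H=S'^\top S'-S^\top S$. Then $N'_jN_j'^\top-N_jN_j^\top=X_jHX_j^\top$.

We have $\sum_j(\|N_j\|_F^2+\|N'_j\|_F^2)\le Cns^4$. So all but $n/400$ blocks satisfy $\|N_j\|+\|N'_j\|\le Cs^2$, and hence also $\|\Lambda_j\|\le Cs^2$. By (R3), at least $n/400$ of these blocks have $\|N_j-N'_j\|_F\ge c\|AH\|_F/s^2$. Identity (2) now gives $\gamma\ge c\|AH\|_F^2/s^6$.

Expand $H=S^\top\Delta+\Delta^\top S+\Delta^\top\Delta$. Since $S\Delta^\top$ is symmetric,
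$$\langle AH,\Delta\rangle\ge\|S^\top\Delta\|_F^2+\|S\Delta^\top\|_F^2-Cs\|\Delta\|_F^2\ge\tfrac12s^2\|\Delta\|_F^2 .$$
This proves the first bound.

Next, $\Lambda_j(U'_j-U_j)=(N_j-N'_j)+X_j\Delta^\top$. By (2) and $T\preceq I$,
$$\frac1n\sum_j\|\Lambda_j^{1/2}(U'_j-U_j)\|_F^2\le2\gamma+2\|\Delta\|_F^2\le Cs^2\gamma .$$
The second bound follows because $\Lambda_j\succeq(c_0m/n)I$. ∎

**Lemma A.4 (Separation).** *Let $X$ and $X'$ be regular and tight. Suppose that they agree outside a nonempty set $K$ of blocks, and that $\|X_j-X'_j\|_F\le w$ and $z_j(X)\ne z_j(X')$ for all $j\in K$. Then, for large $s$, $w\ge c_1m/(ns^3)$ for a constant $c_1>0$.*

*Proof.* Let $(U,S)$ and $(U',S')$ be the two maximizers, and align $S'$ with $S$. The aligning matrix $Q$ satisfies $\|Q-I\|\le4\rho_0/(s-\rho_0)<2$. Hence $\det Q=1$ and the orientations are unchanged.

For $j\in K$, the orthogonal matrix $U_j^\top U'_j$ has determinant $-1$, so $\|U_j-U'_j\|_F\ge2$. Lemma A.3 gives $\gamma\ge cm|K|/(n^2s^2)$. On the other hand, $(U',S')$ is optimal for $X'$, and replacing $X'$ by $X$ changes $\Phi$ at either maximizer by at most $Cws|K|/n$. Thus $\gamma\le Cws|K|/n$. ∎

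*Proof of Theorem 3.3(ii).* Choose $\eta\in(0,1)$ with $(1+\eta)^2(2-\varepsilon)<2$. The $(d,d)$ entry $x_j$ of $X_j$ has law $\mathcal N(s,1)$. Write this law as a mixture in which $\operatorname{Unif}[-\eta s,\eta s]$ has weight
$$q=2\eta s\,\phi((1+\eta)s).$$
Let $J$ be the set of blocks drawn from the uniform component. Our assumptions give $mq/s^4\to\infty$ and $s^2q\to0$, and whp $nq/2\le|J|\le2nq$.

**Step 1: orientations follow signs.** We claim that whp, if the data are tight, then
$$z_j(X)=\operatorname{sign}x_j\quad\text{for at least }3|J|/4\text{ indices }j\in J.\tag{8}$$
Let $S^J$ be a normalized width-$d$ maximizer for $X^J$. Given $J$, it is independent of the blocks in $J$. Let $S'$ be its rotation aligned with $S$, and put $\Delta=S'-S$. Lemma A.3 and (4) give
$$\|\Delta\|_F\le Cs^2\sqrt{|J|M(J)}/n .$$

Write $X_j=A_j+W_j^\circ$. Here $A_j$ is $A$ with its $(d,d)$ entry replaced by $x_j$, and $W_j^\circ$ is $W_j$ with that entry set to zero. By (F1), whp $\|W_J^\circ\|^2\le C(m+|J|)$, and so $M(J)\le C(m+s^2|J|)=o(n)$. Consider the decomposition
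$$X_jS^\top-A_jA^\top=A_j(S-A)^\top+W_j^\circ S'^\top-W_j^\circ\Delta^\top .$$
We sum squared Frobenius norms over $j\in J$, term by term.

* The first term contributes $O(|J|s^2)$.
* The second contributes $O_{\mathbb P}(|J|s^2)$, by independence and $\|W_j^\circ S'^\top\|_F=\|W_j^\circ(S^J)^\top\|_F$.
* The third contributes at most $\|W_J^\circ\|^2\|\Delta\|_F^2=o(|J|s^4)$.

Hence whp $\|X_jS^\top-A_jA^\top\|=o(s^2)$ for all but $o(|J|)$ blocks in $J$. The matrix $A_jA^\top=\operatorname{diag}(s_1^2,\dots,s_{d-1}^2,sx_j)$ has least singular value $s|x_j|$. Whp this is at least $\eta s^2/10$ for $4/5$ of the blocks in $J$. When both bounds hold, the two determinants have the same sign, which proves (8).

**Step 2: volume expansion.** Condition on $J$ and on all entries other than $(x_j)_{j\in J}$. Then $u=(x_j/(\eta s))_{j\in J}$ is uniform on $[-1,1]^J$. Let $\Omega$ be the set of $u$ for which the data are regular, tight, and satisfy (8).

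Put $\theta=c_1m/(4ns^4)$, which tends to zero. For $z=\pm1$, define
$$\psi_z(t)=t-\theta z(1-|t|).$$
This is a bijection of $[-1,1]$ with derivative $1+\theta z\operatorname{sign}t$, and it moves each point by at most $\theta$. Define $\Psi:\Omega\to[-1,1]^J$ by $\Psi(u)_j=\psi_{z_j(u)}(u_j)$.

The map $\Psi$ is injective. Indeed, suppose that $\Psi(u)=\Psi(u')$, and let $K=\{j\in J:z_j(u)\ne z_j(u')\}$. Then $u_j=u'_j$ outside $K$. On $K$, the corresponding entries of the data differ by at most $2\theta\eta s<c_1m/(ns^3)$. Lemma A.4 forces $K=\emptyset$, so $u=u'$.

Partition $\Omega$ into finitely many Borel sets on which all orientations and all signs of coordinates are constant. On each set $\Psi$ is affine, and by (8) its Jacobian is at least
$$(1+\theta)^{3|J|/4}(1-\theta)^{|J|/4}\ge e^{\theta|J|/4}.$$
The images are disjoint subsets of $[-1,1]^J$. Therefore $\Omega$ has conditional probability at most $e^{-\theta|J|/4}$. Whp $\theta|J|\ge c\,mq/s^4\to\infty$. Since regularity holds whp, Step 1 now shows that the data are tight with vanishing probability. ∎
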